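\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tmix}{t^*_{\mathrm{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{sp}

\begin{document}
\title{A Duality-Free Convergence Proof for Voting-Based
Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Primal-dual methods for average-reward reinforcement learning are usually
analyzed by tracking their distance to an optimal solution of a dual linear
program. We show that tracking one state-action pair is enough. This gives a
short proof of the convergence theorem of Xu, Deng, Wang, Xu, So, and Cui for
voting-based multi-agent learning, with the same algorithm, step-sizes, and
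rate, and with an explicit constant. The proof adds two one-step inequalities
and then picks the smallest entry of a vector. It uses no linear program,
stationary distribution, or Kullback-Leibler divergence. The original theorem
presupposes that the search box contains a solution of the Bellman equation. We
prove that it does when the total reward is normalized, and we show with a
two-state example that the premise cannot be dropped in general.
\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (MARL), several agents with
private rewards must agree on how to control a common system. When the task
never terminates, a natural model is the average-reward Markov decision process
(AMDP). For this model, Xu et al.~\cite{xu} proposed an algorithm in which each
of $M$ agents keeps a weight on every state-action pair, and the group acts on
the product of these votes. Their main result \cite[Theorem~1]{xu} bounds the
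expected duality gap after $T$ iterations by
\[
\tilde O\Big((4\tmix+M)\sqrt{|\cS||\cA|/T}\Big),
\]
where $\cS$ and $\cA$ are the state and action spaces and $\tmix$ bounds the
mixing times.

Their proof passes from the Bellman equation to a pair of linear programs, takes
an optimal dual solution $\mu^*$, and follows the Kullback-Leibler (KL)
divergence between $\mu^*$ and the iterates. It uses seven lemmas, together with
dual feasibility and complementary slackness. However, $\mu^*$ does not appear
in the statement of the theorem. We show that it is not needed in the proof
either. The paper makes three contributions.
\begin{itemize}
\item We prove the theorem directly from the Bellman equation. We follow the
vote share of a single state-action pair, using only that it starts at
$1/(|\cS||\cA|)$ and cannot exceed one. The pair is chosen at the end of the
argument.
\item The same proof yields the explicit constant $4$, and it bounds the gap at
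every vector of the search box.
\item We examine the premise, taken in \cite{xu} from the single-agent
literature, that the box contains a solution of the Bellman equation. We prove
it for normalized rewards. For unnormalized rewards it can fail, and the gap
then need not tend to zero. A larger box restores convergence.
\end{itemize}

Section~\ref{sec:related} compares the argument with earlier ones.
Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the model and the
algorithm. The results are stated in Section~\ref{sec:theory}, the example is in
Section~\ref{sec:example}, and Section~\ref{sec:conclusion} sums up. The
appendix contains the whole proof of the main theorem.

\textbf{Notation:} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the
Euclidean inner product and norm, $e_i$ for the $i$-th unit vector, $e$ for the
all-ones vector, and $\mathbf 1\{\cdot\}$ for an indicator. Logarithms are
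natural. The letter $k$ stands for a state-action pair $(i,a)$, and
$N=|\cS||\cA|$ is the number of such pairs.

\section{Related Work}\label{sec:related}
The analysis in \cite{xu} adapts that of Wang~\cite{wang}, which Koppel et
al.~\cite{koppel} also extend to networked agents. More modular analyses treat
the MDP as a saddle-point problem and apply regret bounds for mirror descent or
its variants. They include the work of Bas-Serrano and Neu~\cite{bas}, Cheng et
al.~\cite{cheng}, Jin and Sidford~\cite{jin}, and Neu and Okolo~\cite{neu}. The
closest is \cite{jin}, whose sampling scheme is the one considered here.

These modular analyses also bound the value of the output policy, which is not
part of \cite[Theorem~1]{xu} and is not claimed here. That goal accounts for
some of their machinery, such as the auxiliary ``ghost'' iterates that handle
random comparison points in \cite{neu}. Even with that machinery removed, they
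reach the optimal reward through the dual linear program and an optimal
occupancy measure $\mu^*$. Our proof removes this layer as well.

Our ingredients are classical. The first one-step inequality is the usual
exponential-weights estimate against one action, as in Auer et al.~\cite{auer}.
The second is Zinkevich's estimate for projected gradient
descent~\cite{zinkevich}. Clarkson, Hazan, and Woodruff~\cite{clarkson} combine
these two methods in a sampled primal-dual algorithm. The fact that the largest
Bellman residual of any vector is at least the optimal average reward is the
value-iteration bound of Odoni~\cite{odoni}; see also Hastings~\cite{hastings}.
We prove all three where they are used. Our simplification is to apply Odoni's
bound to the \emph{expected} average of the primal iterates. This produces one
deterministic pair that does the work of $\mu^*$.

\section{Problem Formulation}\label{sec:problem}
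\subsection{Multi-Agent AMDP}
The sets $\cS$ and $\cA$ are finite. Given a pair $(i,a)$, a sampling oracle
draws a next state $j$ with probability $p_{ij}(a)$ and pays agent $m$ the
reward $r^m_{ij}(a)\in[0,1]$. The total reward is
\[
r_{ij}(a)=\sum_{m=1}^M r^m_{ij}(a)\in[0,B],
\]
where $B$ is a known bound. The choice $B=M$, made in \cite{xu}, is always
valid.

\subsection{Multi-Agent Policy Optimization}
For $v\in\mathbb R^{\cS}$, define the residual vector
$q(v)\in\mathbb R^{\cS\times\cA}$ by
\begin{equation}\label{eq:q}
q_{i,a}(v)=\sum_{j\in\cS}p_{ij}(a)\big(r_{ij}(a)+v_j-v_i\big).
\end{equation}
The map $q$ is affine. In this notation the Bellman equation reads
\begin{equation}\label{eq:bellman}
\max_{a\in\cA}q_{i,a}(v^*)=\bar v^*\qquad\text{for all }i\in\cS.
\end{equation}
As in \cite{xu}, every stationary policy is assumed to be ergodic. Then
\eqref{eq:bellman} has a solution $(\bar v^*,v^*)$, and the scalar $\bar v^*$ is
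the optimal average total reward \cite[Sec.~8.4]{puterman}. Adding a multiple of
$e$ to $v^*$ does not change $q(v^*)$. Solvability of \eqref{eq:bellman} is the
only consequence of ergodicity that our main proof uses.

\section{Voting-Based Learning Algorithm}\label{sec:algorithm}
We restate Algorithm~1 of \cite{xu}, leaving the radius $R>0$ of the search box
free. Put
\[
\cV=\{v\in\mathbb R^{\cS}:\|v\|_\infty\le R\},\qquad C=2R+B,
\]
\begin{equation}\label{eq:steps}
\varepsilon=C\sqrt{\frac{N\log N}{2T}},\qquad
\alpha=\frac{\varepsilon}{|\cA|},\qquad
\beta=\frac{\varepsilon}{C^2}.
\end{equation}
For $R=2\tmix$ and $B=M$, these are exactly the box, shift, and step-sizes of
\cite{xu}.

\subsection{Voting Mechanism}
Agent $m$ holds positive weights $\mu^{m,t}_k$, with $\mu^{m,1}_k=1/N$. The
outcome of the vote is the probability vector $\mu^t$ on $\cS\times\cA$ given by
\[
\mu^t_k\propto\prod_{m=1}^M\mu^{m,t}_k .
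\]
It is written $\mu^{g,t}$ in \cite{xu}. The agents also share a vector
$v^t\in\cV$, with $v^1=0$.

\subsection{Primal-Dual Learning Algorithm}
Iteration $t=1,\dots,T$ makes two calls to the oracle.

\subsubsection{Local Dual Update}
Draw $k_t=(i,a)$ uniformly and obtain a next state $j$. Agent $m$ multiplies its
weight on $k_t$ by\footnote{The update displayed in \cite{xu} has a further
normalizing term, $\log x^t$. That paper explains that the algorithm does not
compute this term, and we omit it accordingly. The resulting recursion
\eqref{eq:global} is the one analyzed in the appendix of \cite{xu}.}
\[
\exp\Big\{\beta\Big(\frac{v^t_j-v^t_i-C}{M}+r^m_{ij}(a)\Big)\Big\}.
\]

\subsubsection{Local Primal Update}
Draw $(i',a')$ from $\mu^t$ and obtain a next state $j'$. With $\Pi_\cV$ the
Euclidean projection onto $\cV$, set
\begin{equation}\label{eq:primal}
v^{t+1}=\Pi_\cV\big\{v^t+\alpha(e_{i'}-e_{j'})\big\}.
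\end{equation}

\subsubsection{Equivalent Global Update}
The product of the $M$ local factors is $\exp(-\beta\ell_t)$, where
\[
\ell_t=C-\big(r_{ij}(a)+v^t_j-v^t_i\big)\in[0,2C].
\]
Only the pair $k_t$ is reweighted, so
\begin{equation}\label{eq:global}
\frac{\mu^{t+1}_k}{\mu^t_k}
=\frac{\exp(-\beta\ell_t\mathbf 1\{k_t=k\})}
{1-\mu^t_{k_t}\big(1-\exp(-\beta\ell_t)\big)}.
\end{equation}

\section{Theoretical Results}\label{sec:theory}
For a fixed vector $u\in\mathbb R^{\cS}$, let
\[
G_T(u)=\bar v^*-\frac1T\sum_{t=1}^T\E\ip{\mu^t}{q(u)}.
\]
By \eqref{eq:q}, $G_T(v^*)$ is the left-hand side of \cite[Theorem~1]{xu}, which
is called the duality gap there. That theorem is stated under the following
assumption, for a solution $v^*$ with $\|v^*\|_\infty\le2\tmix$.

\begin{Assumption}\label{ass:mix}
For every stationary policy, with transition matrix $P$, there is an integer
$\tau\le\tmix$ such that each row of $P^\tau$ is within total variation distance
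$1/4$ of the stationary distribution.
\end{Assumption}

\begin{Theorem}[Finite-Iteration Duality Gap]\label{thm:main}
For every $R>0$, $T\ge1$, and $u\in\cV$,
\begin{equation}\label{eq:main}
G_T(u)\le4C\sqrt{\frac{N\log N}{T}}.
\end{equation}
In particular, in the setting of \cite{xu}, where $R=2\tmix$, $B=M$, and
$v^*\in\cV$,
\begin{equation}\label{eq:original}
G_T(v^*)\le4(4\tmix+M)\sqrt{\frac{|\cS||\cA|\log(|\cS||\cA|)}{T}}.
\end{equation}
\end{Theorem}

\smallskip
Inequality \eqref{eq:original} is \cite[Theorem~1]{xu} with its constant and
logarithm made explicit. The proof is in the appendix and uses nothing else from
this section or the next.

Mixing serves only to place $v^*$ in the box. For this, \cite{xu} cites
\cite{wang}, where the reward lies in $[0,1]$. A sum of $M$ rewards can be
larger, and $v^*$ scales with it. The following version of
\cite[Lemma~1]{wang}, proved in the same way, keeps track of the scale.

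\begin{Proposition}[Size of the Box]\label{prop:box}
Suppose that Assumption~\ref{ass:mix} holds and that the total rewards lie in an
interval of length $D$. Then $v^*$ can be shifted so that
$\|v^*\|_\infty\le D\tmix$.
\end{Proposition}

{\smallskip\noindent\it Proof.}
Let $P$ and $\bar r$ be the transition matrix and expected reward vector of a
policy attaining the maxima in \eqref{eq:bellman}. Iterating
$v^*=\bar r-\bar v^*e+Pv^*$ gives
\[
v^*=\sum_{s=0}^{\tau-1}P^s\bar r-\tau\bar v^*e+P^\tau v^*.
\]
Write $\spn(v)=\max_iv_i-\min_iv_i$. Each $P^s\bar r$ has span at most $D$, and
any two rows of $P^\tau$ are within total variation distance $1/2$. Hence
$\spn(v^*)\le\tau D+\frac12\spn(v^*)$, that is, $\spn(v^*)\le2\tau D$. Now center
the range of $v^*$ at zero. \hfill$\blacksquare$

\medskip
Thus Assumption~\ref{ass:mix} alone implies \eqref{eq:original} whenever
$D\le2$. If the total reward lies in $[0,1]$, we may also take $B=1$. Then
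$C=4\tmix+1$, and we recover the $M$-independent rate noted in \cite{xu}. For
arbitrary local rewards in $[0,1]$, the choice $R=M\tmix$, $B=M$ gives
\[
G_T(v^*)\le4M(2\tmix+1)\sqrt{\frac{N\log N}{T}}.
\]

\section{A Two-State Case Study}\label{sec:example}
We now show that no proof of \eqref{eq:original} can dispense with the premise
$v^*\in\cV$.

\begin{Proposition}[A Box That Is Too Small]\label{prop:example}
There is an ergodic multi-agent AMDP satisfying Assumption~\ref{ass:mix} with
$\tmix=1$ on which the algorithm with $R=2\tmix$ and $B=M$ has
$\liminf_{T\to\infty}G_T(v^*)\ge9/2$.
\end{Proposition}

{\smallskip\noindent\it Proof.}
Let $\cS=\{0,1\}$, $\cA=\{a,b\}$, and $M=96$. From either state, the next state
is $1$ with probability $1/2$ under $a$ and $1/4$ under $b$. Under any policy,
the one-step and stationary probabilities of state $1$ all lie in $[1/4,1/2]$,
so $\tmix=1$ is valid. Each agent earns $0$ in state $0$, $7/8$ at $(1,a)$, and
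$1$ at $(1,b)$. With $d=v_1-v_0$,
\begin{align*}
q_{0,a}(v)&=d/2, & q_{1,a}(v)&=84-d/2,\\
q_{0,b}(v)&=d/4, & q_{1,b}(v)&=96-3d/4.
\end{align*}
The left column increases with $d$ and the right column decreases, so $d=84$,
$\bar v^*=42$ is the only solution of \eqref{eq:bellman}. Therefore
\begin{equation}\label{eq:examplegap}
G_T(v^*)=\frac1T\sum_{t=1}^T\E\big[21\mu^t_{0,b}+9\mu^t_{1,b}\big].
\end{equation}

On $\cV$, however, $|d|\le4$, so $q_{1,b}(v)\ge q_k(v)+4$ for each $k\ne(1,b)$.
Fix such a $k$ and put $X_t=\log(\mu^t_{1,b}/\mu^t_k)$. By \eqref{eq:global},
the increments of $X_t$ have absolute value at most $2\beta C$ and conditional
mean
\[
\tfrac{\beta}{4}\big(q_{1,b}(v^t)-q_k(v^t)\big)\ge\beta.
\]
Hence $X_t\ge\beta(t-1)+Y_t$, where $Y_t$ is a mean-zero martingale with
$\E Y_t^2\le4\beta^2C^2T=8\log4<12$. Since $\mu^t_k\le\min\{1,\exp(-X_t)\}$,
Chebyshev's inequality gives, for $T/2+1\le t\le T$,
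\[
\E\mu^t_k\le\exp(-\beta T/4)+\frac{192}{(\beta T)^2}.
\]
As $T\to\infty$ we have $\beta T\to\infty$, so $\E\mu^t_{1,b}\to1$ uniformly
over these $t$. The claim follows from \eqref{eq:examplegap}.
\hfill$\blacksquare$

\section{Conclusions}\label{sec:conclusion}
The convergence rate of voting-based MARL follows from the Bellman equation and
the evolution of one vote share. The dual linear program motivates the algorithm
but is not needed to analyze it. Mixing matters only for the radius of the
search box, which in general must grow with the range of the total reward.

\appendix[Proof of Theorem~\ref{thm:main}]
If $N=1$, then $G_T(u)=0$, so let $N\ge2$. Fix $u\in\cV$ and a pair $k$. Write
$\E_t$ for expectation given all samples drawn before iteration $t$.

\smallskip\noindent\emph{One iteration.}
Take logarithms in \eqref{eq:global}. Since $-\log(1-y)\ge y$ for $y<1$ and
$1-\exp(-x)\ge x-x^2/2$ for $x\ge0$,
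\[
\log\frac{\mu^{t+1}_k}{\mu^t_k}\ge
-\beta\ell_t\mathbf 1\{k_t=k\}+\mu^t_{k_t}\big(\beta\ell_t-2\beta^2C^2\big).
\]
The pair $k_t$ is uniform, and given $k_t$ and the past, $\ell_t$ has mean
$C-q_{k_t}(v^t)$. Thus
\begin{equation}\label{eq:one}
\frac N\beta\,\E_t\log\frac{\mu^{t+1}_k}{\mu^t_k}
\ge q_k(v^t)-\ip{\mu^t}{q(v^t)}-2\beta C^2.
\end{equation}
The projection in \eqref{eq:primal} does not increase the distance to $u$, so
\[
\frac{\|v^t-u\|^2-\|v^{t+1}-u\|^2}{2\alpha}
\ge\ip{v^t-u}{e_{j'}-e_{i'}}-\alpha.
\]
Since $(i',a')$ has law $\mu^t$, definition \eqref{eq:q} turns this into
\begin{multline}\label{eq:two}
\E_t\,\frac{\|v^t-u\|^2-\|v^{t+1}-u\|^2}{2\alpha}\\
\ge\ip{\mu^t}{q(v^t)}-\ip{\mu^t}{q(u)}-\alpha.
\end{multline}

\smallskip\noindent\emph{Summation.}
Add \eqref{eq:one} and \eqref{eq:two}, which cancels $\ip{\mu^t}{q(v^t)}$. Take
expectations and average over $t$. The left-hand sides telescope, with
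$\mu^{T+1}_k/\mu^1_k\le N$ and $v^1=0$. Because $q$ is affine, the deterministic
vector $\hat v=\frac1T\sum_{t=1}^T\E v^t$ satisfies
\begin{multline}\label{eq:sum}
q_k(\hat v)-\frac1T\sum_{t=1}^T\E\ip{\mu^t}{q(u)}\\
\le\frac{N\log N}{\beta T}+2\beta C^2+\frac{\|u\|^2}{2\alpha T}+\alpha
\end{multline}
for every pair $k$. By \eqref{eq:steps} and $\|u\|^2\le|\cS|C^2/4$, the four
terms on the right are at most $2\varepsilon$, $2\varepsilon$,
$\varepsilon/(4\log N)$, and $\varepsilon$. Their sum is at most
$5.5\,\varepsilon\le4C\sqrt{N\log N/T}$.

\smallskip\noindent\emph{Choice of the pair.}
Let $i$ be a state at which $h=\hat v-v^*$ is smallest, and let $a$ attain the
maximum in \eqref{eq:bellman} at $i$. Then
\[
q_{i,a}(\hat v)=\bar v^*+\sum_{j\in\cS}p_{ij}(a)(h_j-h_i)\ge\bar v^*.
\]
So \eqref{eq:sum} with $k=(i,a)$ gives \eqref{eq:main}, and taking $u=v^*$ gives
\eqref{eq:original}. \hfill$\blacksquare$

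\begin{thebibliography}{99}
\bibitem{xu} Y.~Xu, Z.~Deng, M.~Wang, W.~Xu, A.~M.-C.~So, and S.~Cui,
``Voting-based multi-agent reinforcement learning for intelligent IoT,''
arXiv:1907.01385, 2019.

\bibitem{wang} M.~Wang, ``Primal-dual $\pi$ learning: Sample complexity and
sublinear run time for ergodic Markov decision problems,'' arXiv:1710.06100,
2017.

\bibitem{koppel} A.~Koppel, A.~S.~Bedi, B.~Ganguly, and V.~Aggarwal,
``Convergence rates of average-reward multi-agent reinforcement learning via
randomized linear programming,'' arXiv:2110.12929, 2021.

\bibitem{bas} J.~Bas-Serrano and G.~Neu, ``Faster saddle-point optimization for
solving large-scale Markov decision processes,'' arXiv:1909.10904, 2019.

\bibitem{cheng} C.-A.~Cheng, R.~Tachet des Combes, B.~Boots, and G.~Gordon, ``A
reduction from reinforcement learning to no-regret online learning,'' in
\emph{Proc. AISTATS}, 2020, arXiv:1911.05873.

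\bibitem{jin} Y.~Jin and A.~Sidford, ``Efficiently solving MDPs with stochastic
mirror descent,'' in \emph{Proc. ICML}, 2020, arXiv:2008.12776.

\bibitem{neu} G.~Neu and N.~Okolo, ``Dealing with unbounded gradients in
stochastic saddle-point optimization,'' in \emph{Proc. ICML}, 2024,
arXiv:2402.13903.

\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E.~Schapire, ``The
nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32,
no.~1, pp.~48--77, 2002.

\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and generalized
infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{clarkson} K.~L.~Clarkson, E.~Hazan, and D.~P.~Woodruff, ``Sublinear
optimization for machine learning,'' arXiv:1010.4408, 2010.

\bibitem{odoni} A.~R.~Odoni, ``On finding the maximal gain for Markov decision
processes,'' \emph{Oper. Res.}, vol.~17, no.~5, pp.~857--860, 1969.

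\bibitem{hastings} N.~A.~J.~Hastings, ``Bounds on the gain of a Markov decision
process,'' \emph{Oper. Res.}, vol.~19, no.~1, pp.~240--244, 1971.

\bibitem{puterman} M.~L.~Puterman, \emph{Markov Decision Processes: Discrete
Stochastic Dynamic Programming}. New York: Wiley, 1994.
\end{thebibliography}
\end{document}
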